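\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\bar d}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Tight Bounds on Reliable Queries for\\ Robust Common-Neighbor Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker can hide a link from similarity-based link prediction by deleting other links from the observed network. Zhou, Michalak and Vorobeychik proposed to resist this with a limited number of reliable queries. We determine how many such queries the Common Neighbors metric needs on worst-case networks. The network has $n$ nodes and root-mean-square degree at most $\dd$. The attacker deletes at most $k_A$ links in total and at most $b$ at each node. With probability $9/10$ per pair, the analyst must predict deleted links with at least $\theta$ common neighbors and reject non-links with at most $\theta/2$. An $\eta$ fraction of all links may be excepted. Suppose that $k_A>\theta$ and $b\ge\theta/2+1$, that $n$ and $\dd$ are at least constant multiples of $\theta$, and that $\eta$ is below a small constant. Put $t=\max\{1,\theta-b+1\}$. If the queries are fixed in advance, the optimal number is $\Theta(n^2/\theta)$. If they are adaptive, it is the smaller of this and $\Theta(n\dd^2/(\eta\theta t))$ when $k_A\ll\eta\theta t$, and the smaller of this and $\Theta((n^2+n\dd^2)/(\eta\theta t))$ when $k_A\gg\theta+\eta\theta t$. We also give a defense against unlimited deletions, provided that each endpoint keeps enough links in the social circle around the target. On connected networks where every link has at least $\theta\ge b$ common neighbors, the defense extends to nine local metrics and to commute times.
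\end{abstract}

\begin{IEEEkeywords}
Social network analysis, link prediction, adversarial robustness, query complexity
\end{IEEEkeywords}

\section{Introduction}

Link prediction lets an analyst infer relationships that are missing from network data~\cite{liben}. Its simplest form predicts a link between two nodes when they have many neighbors in common. People who want to conceal a relationship can exploit this rule. If they also conceal one of their two ties to each mutual acquaintance, their score drops to zero~\cite{waniek,attack}.

Zhou, Michalak and Vorobeychik~\cite{source} proposed that the analyst verify a limited number of node pairs by \emph{reliable queries}, whose answers cannot be altered. They cast the choice of these pairs as a Stackelberg game, proved it NP-hard, and designed two heuristics. In their experiments, a small share of reliable queries prevents much of the damage. This raises the question on which the value of the approach depends: how many reliable queries does an analyst need?

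There is an easy upper bound. To recognize pairs with $\theta$ common neighbors, sample $O(n/\theta)$ nodes and verify every pair that contains one of them. This takes $O(n^2/\theta)$ queries, which is far more than the number of links in a large sparse network. It also ignores the unreliable data altogether. We know of no better general guarantee in earlier work.

We answer the question for the Common Neighbors metric, up to constant factors (Theorem~\ref{thm:main}). The theorem covers attackers whose total and per-node budgets suffice to erase a score of $\theta$, apart from a constant-factor window in the total budget. The network is arbitrary, subject to a bound on its root-mean-square degree, and the analyst may give up on a prescribed fraction of its links. If the reliable queries are chosen before any data are seen, as in~\cite{source}, the easy bound cannot be improved. The analyst can do much better by committing to a \emph{policy} that places them in response to the data.

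For example, suppose that the degree bound is a large constant times $\theta$, that the per-node budget lies between $\theta/2+1$ and $0.9\theta$, and that a small constant fraction of the links may be excepted. Then the optimal number of reliable queries is $\Theta(n)$ until the total budget reaches order $\theta^2$. Beyond that point it is $\Theta(n+n^2/\theta^2)$, however large the total budget becomes. Thus $\theta+1$ deletions force a cost of order $n^2/\theta$ on a fixed set of queries, while it takes order $\theta^2$ deletions to push an adaptive analyst above linear cost.

The per-node budget matters. An attacker who may place all deletions at one endpoint can force $\Omega(n^2/\theta)$ queries on some networks. Theorem~\ref{thm:circle} identifies what such an attacker has to do. For all but a small fraction of the links of any network, no number of deletions defeats our defense unless an endpoint gives up nearly all of its ties to the social circle around the link. Finally, Theorem~\ref{thm:all} treats connected networks in which every link has at least $\theta$ common neighbors, with a per-node budget of at most $\theta$. There a polylogarithmic overhead removes the exceptions, and the defense recovers estimates of all nine metrics of~\cite{source} and of all commute times.

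\section{Related Work}

Waniek et al.~\cite{waniek} and Zhou et al.~\cite{attack} study how to hide links from similarity metrics. Reliable queries were introduced as a defense in~\cite{source}, which is the closest work to ours. That paper optimizes an expected loss for a given prior and a given number of queries. We ask for the number of queries that guarantees correct predictions on every network. The combination of total and per-node budgets is standard in certified robustness for graphs~\cite{bojchevski}. Bingham~\cite{bingham} shows that structural predictors cannot recover a concealed link whose endpoint has been isolated, in a model without reliable queries.

The use of a little trusted information to salvage untrusted data appears in semi-verified learning~\cite{csv} and in clustering with weak and strong oracles~\cite{bateni}. Bressan et al.~\cite{bressan} use trusted node labels to find nodes that an adversary has added to a graph with good vertex expansion. These results do not address deleted links or similarity scores.

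Our proofs draw on several known ideas. Testing the third side of a potential triangle is the ``triangle principle'' that Tarissan, Latapy and Prieur~\cite{tarissan} evaluated experimentally, without an attacker. Describing every node by its links to a random sample goes back to property testing~\cite{ggr}. Our lower bounds use a distributional form of the block sensitivity argument~\cite{nisan}. The count of exceptional links in Theorem~\ref{thm:circle} adapts the sampling lemma of Karger, Klein and Tarjan~\cite{kkt}, and its view of a neighborhood as a union of circles follows work on ego networks~\cite{epasto}. For commute times we use spectral sparsification~\cite{ss,tropp} and the relation between common neighbors and effective resistance that Le~\cite{le} also uses.

\section{Similarity-based Link Prediction}

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. Write $N(u)$ for the set of neighbors of $u$, and put $d(u)=|N(u)|$ and $N(u,v)=N(u)\cap N(v)$. The Common Neighbors score is $c(u,v)=|N(u,v)|$. Fix an integer threshold $\theta\ge2$. A link $uv$ is \emph{strong} if $c(u,v)\ge\theta$, and we then call $v$ a strong neighbor of $u$. Strong links are those that the predictor would find if nothing else were concealed.

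Six other metrics in~\cite{source} divide $c(u,v)$ by a normalizing term computed from $d(u)$, $d(v)$ and $c(u,v)$. They are Jaccard, S\o rensen, Salton, Hub Promoted, Hub Depressed and Leicht--Holme--Newman. The remaining two, Adamic--Adar and Resource Allocation, equal $\sum_{w\in N(u,v)}\phi(w)$ with $\phi(w)=1/\log d(w)$ and $\phi(w)=1/d(w)$, respectively. We return to these metrics in Section~\ref{sec:metrics}.

To \emph{sample at rate $p$} means to select each node independently with probability $p$. We use the Chernoff bound in the following form. Let $S$ be a sum of independent variables in $[0,1]$, let $\Ex S\le\mu$, and let $0<\eps\le1$. Then each of the events $S>\Ex S+\eps\mu$ and $S<\Ex S-\eps\mu$ has probability at most $e^{-\eps^2\mu/3}$. Our sampling rates are capped at $1$. At rate $1$ the corresponding failure events are impossible, and we do not treat that case separately.

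\section{Robust Link Prediction Model}

\subsection{Defense \& Attack Models}

The true network belongs to the class $\cG$ of graphs on $V$ with
\[
\sum_{u\in V}d(u)^2\le n\dd^2 .
\]
This class allows hubs and is closed under deleting links. The attacker knows $G$ and deletes a set $S_A\subseteq E$. The attack is \emph{legal} if $S_A$ has at most $k_A$ links in total and at most $b$ links at each node, where $k_A$ and $b$ are positive integers. A link that the attacker wants to hide belongs to $S_A$ and counts toward both budgets.

Put $t=\max\{1,\theta-b+1\}$. If $b\le\theta$ and a legal attack deletes the strong link $uw$, then $u$ loses at most $b-1$ other links. Writing $H=G-S_A$, we obtain
\begin{equation}\label{eq:t}
|N_H(u)\cap N(u,w)|\ge t .
\end{equation}
Neighborhoods and scores without a subscript always refer to the true network.

Ordinary queries are free, so the analyst sees $H$. A reliable query reveals whether a given pair is a link of $G$. A \emph{defense} is a randomized algorithm that receives $H$ and the parameters, makes reliable queries adaptively, and outputs a set of predicted pairs. It is not told which link the attacker wants to hide. Its \emph{cost} is the largest expected number of reliable queries over all $G\in\cG$ and all legal attacks. A defense is \emph{committed} if its set $S_D$ of reliable queries is drawn independently of $G$ and $H$.

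\subsection{Stackelberg Formulation}

The analyst announces a defense, the attacker chooses $S_A$, and the defense is then run with fresh random bits. In the game of~\cite{source}, the announcement is a fixed set $S_D$. Committed defenses include that case, as well as random sets that are hidden from the attacker.

\begin{definition}\label{def:robust}
A defense is \emph{$\eta$-robust} if every $G\in\cG$ has a set $E_0(G)$ of at most $\eta|E|$ links such that, under every legal attack:
\begin{itemize}
\item each deleted strong link outside $E_0(G)$ is predicted with probability at least $9/10$;
\item each non-link $uv$ of $G$ with $c(u,v)\le\theta/2$ is predicted with probability at most $1/10$.
\end{itemize}
\end{definition}

The exceptional set does not depend on the attack, so the definition covers targeted attacks in the Bayesian game. Take any prior on $\cG$. Suppose that, given $G$, no link is the target with probability more than $\alpha/|E|$. Then the probability that the target is strong and stays hidden is at most $\alpha\eta+1/10$. This holds for every legal response of the attacker, so tie-breaking plays no role. Our algorithms allow any positive constant in place of $1/10$.

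\section{Query Complexity}

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa,\kappa'>0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
\theta\ge2,\quad n\ge48\theta,\quad \dd\ge16\theta,\quad 0<\eta\le2^{-11},
\end{equation}
and that $k_A\ge\theta+1$ and $b\ge\theta/2+1$.
\begin{enumerate}
\item The least cost of a committed $\eta$-robust defense is $\Theta(n^2/\theta)$.
\item If $k_A\le\kappa\eta\theta t$, the least cost of an $\eta$-robust defense is
\[
\Theta\left(\min\left\{\frac{n^2}{\theta},\ \frac{n\dd^2}{\eta\theta t}\right\}\right).
\]
\item If $k_A\ge\kappa'\theta(1+\eta t)$, the least cost of an $\eta$-robust defense is
\[
\Theta\left(\min\left\{\frac{n^2}{\theta},\ \frac{n^2+n\dd^2}{\eta\theta t}\right\}\right).
\]
\end{enumerate}
The implied constants are absolute. The upper bounds are attained in polynomial time, and the lower bounds hold regardless of running time.
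\end{theorem}

The conditions on $k_A$ and $b$ say exactly that the attacker can delete a link and reduce its score from $\theta$ to zero. We prove the lower bounds in this section, assuming \eqref{eq:range} throughout. The proof is completed in Section~\ref{sec:budget}.

All the lower bounds use one comparison. Let $F$ be a legal attack on $G\in\cG$. Suppose that $F$ contains a strong link outside $E_0(G)$ whose endpoints have at most $\theta/2$ common neighbors in $G-F$. Run an $\eta$-robust defense twice with the same random bits: once on $G$ attacked by $F$, and once on the true network $G-F$ with no attack. The runs agree until a pair of $F$ is queried. Their probabilities of predicting the link differ by at least $4/5$. Hence, in either run,
\begin{equation}\label{eq:hit}
\Pr[\text{some pair of $F$ is queried}]\ge4/5 .
\end{equation}

\subsection{Committed Defenses}

\begin{proposition}\label{prop:commit}
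If $k_A\ge\theta+1$ and $b\ge\theta/2+1$, every committed $\eta$-robust defense has cost $\Omega(n^2/\theta)$.
\end{proposition}
\begin{proof}
Let $G$ consist of $\lfloor n/(\theta+2)\rfloor$ disjoint cliques of size $\theta+2$, together with isolated nodes, under a uniformly random labeling. Choose a uniformly random link $uv$. Split its $\theta$ common neighbors at random into parts of sizes $\lfloor\theta/2\rfloor$ and $\lceil\theta/2\rceil$. Let $F$ consist of $uv$, the links from $u$ to the first part, and the links from $v$ to the second. This attack is legal and leaves $u$ and $v$ without a common neighbor.

We have $uv\notin E_0(G)$ with probability at least $1-\eta$. By symmetry, each pair lies in $F$ with probability $(\theta+1)/\binom n2$, independently of $S_D$. So \eqref{eq:hit} gives
\[
\Ex|S_D|\cdot(\theta+1)\Big/\binom n2\ \ge\ \frac45(1-\eta).\qedhere
\]
\end{proof}

\subsection{Adaptive Defenses}

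An adaptive analyst would notice a damaged clique. We therefore need networks in which many places look as though they might have been attacked.

A \emph{switch system} consists of a base graph on $V$ and disjoint sets $F_1,\dots,F_M$ of its non-links, called switches. Each $F_i$ respects both budgets and contains a set $T_i$ of $\tau\ge1$ \emph{targets}. For $I\subseteq\{1,\dots,M\}$, let $G_I$ be the base graph with the sets $F_i$, $i\in I$, added. We say that these switches are \emph{on}. For every $I$, we require the score in $G_I$ of each pair in $T_i$ to be at least $\theta$ if $i\in I$, and at most $\theta/2$ otherwise.

\begin{lemma}\label{lem:switch}
Turn each switch on independently with probability $\pi\le1/2$. Suppose that, for some $D$ with $0<D\le\dd/4$, each switch has at most $D$ pairs at any node, each node has expected degree at most $D$, and
\begin{equation}\label{eq:many}
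\pi M\tau\ge2\eta nD .
\end{equation}
Then every $\eta$-robust defense has cost at least $M/10$.
\end{lemma}
\begin{proof}
A degree in $G_I$ has mean at most $D$. Its random part is a sum of independent terms in $[0,D]$, so its variance is at most $D^2$. Forcing one switch to be on adds at most $D$. Given $i\in I$, every degree therefore has second moment at most $5D^2$. Markov's inequality yields $\Pr[G_I\in\cG\mid i\in I]\ge1/2$.

Call $i$ \emph{good} if $i\in I$, $G_I\in\cG$ and $T_i\not\subseteq E_0(G_I)$. The sets $T_i$ are disjoint, so at most $\eta|E(G_I)|/\tau$ of them lie inside $E_0(G_I)$. By \eqref{eq:many}, the expected number of good indices is at least
\[
\frac{\pi M}{2}-\frac{\eta nD}{2\tau}\ge\frac{\pi M}{4}.
\]

If $G_I\in\cG$, let $q_i(I)$ be the probability that the defense queries a pair of $F_i$ when the true network is $G_I$ and there is no attack. Otherwise put $q_i(I)=0$. The switches are disjoint, so $\sum_iq_i(I)$ is at most the cost $q$. If $i$ is good, \eqref{eq:hit} gives $q_i(I\setminus\{i\})\ge4/5$. Therefore
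\begin{align*}
\frac{\pi M}{5}&\le\Ex\sum_{i\in I}q_i(I\setminus\{i\})\\
&=\frac{\pi}{1-\pi}\,\Ex\sum_{i\notin I}q_i(I)\le2\pi q.\qedhere
\end{align*}
\end{proof}

In our first system, an attack separates two groups of nodes. The analyst has to search the whole network to match them up again.

\begin{proposition}\label{prop:far}
Let $b_1\ge b_2\ge1$ be integers with $b_1+b_2=\theta+2$ and $b_1\le b$. If $k_A\ge C\theta(1+\eta b_2)$ for a sufficiently large absolute constant $C$, then every $\eta$-robust defense has cost
\[
\Omega\left(\min\left\{\frac{n^2}{\theta},\ \frac{n^2}{\eta\theta b_2}\right\}\right).
\]
When $b_2=1$, the condition $k_A\ge\theta+1$ suffices.
\end{proposition}
\begin{proof}
Put $\lambda=\min\{b_2,\lfloor2^{-11}/\eta\rfloor\}$. For $j=1,2$, put $s_j=\lfloor b_j/\lambda\rfloor\ge b_j/(2\lambda)$. A \emph{block of side $j$} consists of a set $A$ of $b_j-s_j$ nodes and $\lambda$ disjoint cliques $U_1,\dots,U_\lambda$ of size $s_j$. Each clique is completely joined to $A$. A block has at most $2b_j$ nodes. The base graph is a disjoint union of $\lfloor n/(4b_j)\rfloor\ge n/(8b_j)$ blocks of side $j$, for $j=1,2$, padded with isolated nodes.

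For each block $(A,U_1,\dots,U_\lambda)$ of side $1$, each block $(A',U'_1,\dots,U'_\lambda)$ of side $2$, and each $i\le\lambda$, create the switch
\[
(U_i\times U'_i)\cup(U_i\times A')\cup(A\times U'_i),
\]
with targets $U_i\times U'_i$. Any pair in this switch determines both blocks and the index $i$. Hence the switches are disjoint, and
\[
M\ge\frac{\lambda n^2}{64b_1b_2},\qquad \tau=s_1s_2\ge\frac{b_1b_2}{4\lambda^2}.
\]
A switch has at most $b_1$ pairs at any node. Its size is at most $s_1b_2+s_2b_1\le2b_1b_2/\lambda=O(\theta(1+\eta b_2))$. When $b_2=1$, its size is exactly $\theta+1$.

Take $u\in U_i$ and $v\in U'_i$. Switches only join opposite sides, so the neighbors of $u$ on side $1$ are always the $b_1-1$ nodes of $(U_i\cup A)\setminus\{u\}$. Each of them is adjacent to $v$ exactly when this switch is on. The same holds with the sides exchanged. Thus $c(u,v)=b_1+b_2-2=\theta$ when the switch is on, and $c(u,v)=0$ when it is off.

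Let $\pi=\theta/n$ and $D=3\theta$. Expected degrees are at most $b_1+\pi n\le D$. Moreover,
\[
\pi M\tau\ge\frac{\theta n}{256\lambda}\ge8\eta\theta n\ge2\eta nD .
\]
Lemma~\ref{lem:switch} gives a cost of $\Omega(\lambda n^2/(\theta b_2))$, as claimed.
\end{proof}

In our second system, each attack deletes links at a single node. What that node leaves visible is consistent with many different attacks.

\begin{proposition}\label{prop:near}
If $\theta/2+1\le b\le\theta$, $k_A\ge b$ and $\eta\theta\ge1$, then every $\eta$-robust defense has cost
\[
\Omega\left(\min\left\{\frac{n^2}{\theta},\ \frac{n\dd^2}{\eta\theta t}\right\}\right).
\]
\end{proposition}
\begin{proof}
Start with $\Delta=\lfloor\dd/16\rfloor$ and $s=\lceil256\eta\theta\rceil=O(\eta\theta)$. Then
\begin{equation}\label{eq:box}
\Delta\ge\theta,\qquad s\le\lceil\theta/2\rceil,\qquad t\le\lfloor\theta/2\rfloor .
\end{equation}
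We first adjust these values so that the construction fits on $n$ nodes. While $\Delta^2/(st)>n/(8\theta)$, decrease $\Delta$ by one or increase $s$ or $t$ by one, preserving \eqref{eq:box}. This process stops, because equality throughout \eqref{eq:box} gives $\Delta^2/(st)\le6\le n/(8\theta)$. Each step divides the ratio by at most $4$. So the final ratio either is unchanged or is at least $n/(32\theta)$.

It now suffices to prove a bound of $\Omega(n\Delta^2/(st))$ for the final values. Reset $b=\theta-t+1$. This can only weaken the attacker, and $s<b\le\theta$. Put
\[
\rho=\lfloor\Delta/t\rfloor,\quad g=\lfloor\Delta/s\rfloor,\quad J=\lceil b/s\rceil\le2\theta/s .
\]

A \emph{cell} contains $\rho$ classes of $\Delta$ \emph{actors} each. It also contains $\rho$ batches, each made of $g$ disjoint cliques of $s$ \emph{partners}. For every class and every batch, the cell has $t$ further nodes, called \emph{hubs}, adjacent to all nodes of that class and that batch. A cell has at most $3\rho\Delta$ nodes. Number its cliques from $1$ to $\rho g$.

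A \emph{family} consists of $J$ cells and disjoint sets $B_1,\dots,B_{\rho g}$ of $b-s$ \emph{anchors} each. The $j$th clique of every cell in the family is completely joined to $B_j$. There are at most $\rho gb\le J\rho\Delta$ anchors, so a family has at most
\[
4J\rho\Delta\le\frac{8\theta\Delta^2}{st}\le n
\]
nodes. The base graph consists of $\lfloor n/(4J\rho\Delta)\rfloor$ disjoint families and isolated nodes. It has at least $n/8$ actors.

For every actor $u$ and every $j\le\rho g$, create a switch that joins $u$ to the $j$th clique of its cell and to the set $B_j$ of its family. The targets are the $s$ pairs between $u$ and the clique. The switches are disjoint, each has $b$ pairs, and
\[
M\ge\frac{n\rho g}{8}\ge\frac{n\Delta^2}{32st}.
\]
If the switch is off, the endpoints of a target share exactly $t\le\theta/2$ hubs and no other neighbor. If it is on, they also share $s-1$ partners and $b-s$ anchors, for a total of $\theta$.

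Let $\pi=st/(\Delta\theta)\le1/2$. The expected degrees satisfy
\begin{align*}
\text{actor:}&\quad \rho t+\pi\rho gb\le2\Delta,\\
\text{hub:}&\quad \Delta+gs\le2\Delta,\\
\text{partner:}&\quad \rho t+b-1+\pi\rho\Delta\le3\Delta,\\
\text{anchor:}&\quad Js+\pi J\rho\Delta\le4\Delta .
\end{align*}
With $D=4\Delta\le\dd/4$ and $\tau=s$, we have
\[
\pi M\tau\ge\frac{n\Delta s}{32\theta}\ge8\eta n\Delta=2\eta nD .
\]
Lemma~\ref{lem:switch} completes the proof.
\end{proof}

\section{Solution Approach}

The analyst samples a set $L$ of \emph{landmarks} and tries to find each node's true neighbors among them. Testing every node against every landmark is the expensive step of the easy defense. We avoid it by first learning the links within a small random set of pairs. These links form a \emph{skeleton} that is shared by all nodes. Each neighborhood is then regrown from its visible part along the skeleton.

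\subsection{Regrowing Neighborhoods}

Algorithm~\ref{alg} has two modes. The \emph{verified} mode learns the skeleton by reliable queries. The \emph{trusting} mode reads it from the observed graph. For node sets $A$ and $B$, we write $A\times B$ for the set of unordered pairs of distinct nodes with one in $A$ and the other in $B$.

\begin{algorithm}
\caption{Regrow}\label{alg}
\begin{algorithmic}[1]
\Require $H$, a set $P$ of pairs, a set $L$ sampled at rate $p$
\If{the mode is verified}
\State query all of $P$ reliably; $K\gets P\cap E$
\Else
\State $K\gets P\cap E(H)$
\EndIf
\For{$u\in V$}
\State $X_u\gets N_H(u)$
\While{some $y\notin X_u\cup\{u\}$, not yet tried for $u$, has a $K$-neighbor in $X_u$}
\State query $uy$ reliably; if it is a link, add $y$ to $X_u$
\EndWhile
\EndFor
\State output $\hat c(u,v)=|X_u\cap X_v\cap L|/p$ for all pairs
\end{algorithmic}
\end{algorithm}

The algorithm runs in polynomial time, and $X_u\subseteq N(u)$ always holds. At termination, $X_u$ contains every node that can be reached from $N_H(u)$ by a $K$-path inside $N(u)$.

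\begin{lemma}\label{lem:basic}
Fix $G\in\cG$ and any $S_A\subseteq E$. Suppose that each pair belongs to $P$ with probability at most $\sigma$.
\begin{enumerate}
\item The expected number of reliable queries is at most $\sigma(n^2+n\dd^2)$ in verified mode and at most $\sigma n\dd^2$ in trusting mode.
\item The two modes give the same output, except with probability at most $\sigma|S_A|$.
\item In both modes, $\hat c(u,v)\le|L\cap N(u,v)|/p$ for all pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
Verifying $P$ costs at most $\sigma n^2$ in expectation. Each later query $uy$ can be charged to a path $u,x,y$ of $G$ with $xy\in P$. The graph has at most $\sum_xd(x)^2\le n\dd^2$ ordered paths of length two, and each is charged with probability at most $\sigma$. This proves the first claim. The two skeletons are equal unless $P$ meets $S_A$, which proves the second. The third follows from $X_u\subseteq N(u)$.
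\end{proof}

\subsection{An Optimal Defense against Budgeted Attackers}\label{sec:budget}

By \eqref{eq:t}, a hidden strong neighbor of $u$ is adjacent to many visible neighbors of $u$, so it can be found. The difficulty is that the links from $u$ to the members of $N(u,v)$ need not be strong. We reach these nodes through other strong neighbors of $u$. A counting argument shows that this works for most links.

\begin{proposition}\label{prop:upper}
Fix $\eps,\delta\in(0,1)$. Let $b\le\theta$ and $0<\eta<1$. There is a choice of $P$ and $L$ with $\sigma=O(1/(\eta\theta t))$ for which the following holds. Every $G\in\cG$ has a set $E_0$ of at most $\eta|E|$ links such that, under every legal attack:
\begin{enumerate}
\item each pair satisfies $\hat c(u,v)\le c(u,v)+\eps\max\{c(u,v),\theta\}$ with probability at least $1-\delta$;
\item each strong link $uv\notin E_0$ satisfies $\hat c(u,v)\ge(1-\eps)c(u,v)$ with probability at least $1-\delta$.
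\end{enumerate}
This holds in verified mode for every $k_A$, and in trusting mode when $k_A\sigma\le\delta/2$.
\end{proposition}
\begin{proof}
Put $m=\eps\eta\theta/16$ and $\gamma=\eps\delta/64$. Independently sample landmarks $L$, \emph{connectors} $R$ and \emph{scouts} $Z$ at the respective rates
\[
p=\frac{24\ln(4/\delta)}{\eps^2\theta},\quad
r=\frac{\ln(1/\gamma)}{m},\quad
z=\frac{\ln(1/\gamma)}{t},
\]
each capped at $1$. Let $P=(L\cup Z)\times R$. Since $t\le\theta$, we may take $\sigma=2r(p+z)=O(1/(\eta\theta t))$. The first claim follows from Lemma~\ref{lem:basic} and the Chernoff bound.

\emph{The exceptional links.} Call $x\in N(u)$ \emph{private at $u$} if at most $m$ strong neighbors of $u$ are adjacent to $x$. Consider the pairs $(v,x)$ in which $v$ is a strong neighbor of $u$ and $x\in N(u,v)$ is private at $u$. There are at most $m\,d(u)$ such pairs. Hence at most
\[
\frac{m\,d(u)}{\eps\theta/8}=\frac{\eta\,d(u)}2
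\]
strong neighbors $v$ occur in more than $\eps\theta/8$ of them. Put the corresponding links $uv$ in $E_0$, for every $u$. Then $|E_0|\le\eta|E|$, and $E_0$ does not depend on the attack.

Fix a strong link $uv\notin E_0$, and write $c=c(u,v)$. Let $Y$ be the set of nodes in $N(u,v)$ that are private at neither endpoint. Then $|Y|\ge c-\eps\theta/4\ge(1-\eps/4)c$.

\emph{Reaching the common neighbors.} Say that $x\in Y$ is \emph{reached from $u$} if there is a connector $w$ such that:
\begin{itemize}
\item $w$ is a strong neighbor of $u$ and is adjacent to $x$;
\item either $w\in N_H(u)$, or $N_H(u)\cap N(u,w)$ contains a scout.
\end{itemize}
Since $x$ is not private at $u$, a connector with the first property exists except with probability at most $\gamma$. Condition on $R$ and fix one. By \eqref{eq:t}, it lacks the second property with probability at most $(1-z)^t\le\gamma$. So $x$ fails to be reached from $u$ with probability at most $2\gamma$. The same holds for $v$.

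Suppose that $x$ is reached from $u$ and is a landmark. In verified mode $w\in X_u$, either initially or through its skeleton link to the scout. The link $wx$ is also in the skeleton, so $x\in X_u$.

\emph{Estimating the score.} Let $Y'\subseteq Y$ consist of the nodes reached from both endpoints. Then $\Ex|Y\setminus Y'|\le4\gamma c$. By Markov's inequality, $|Y'|\ge(1-\eps/2)c$ except with probability at most $16\gamma/\eps=\delta/4$.

The set $Y'$ is determined by $R$ and $Z$, so it is independent of $L$. Condition on a set $Y'$ of at least this size. Since $|Y'|\ge\theta/2$, the Chernoff bound gives $|L\cap Y'|\ge(1-\eps/2)p|Y'|$ except with probability at most $\delta/4$. In that case
\[
\hat c(u,v)\ge|L\cap Y'|/p\ge(1-\eps)c .
\]
The failure probability is thus at most $\delta/2$ in verified mode. By Lemma~\ref{lem:basic}, trusting mode adds at most $k_A\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
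Take $\eps=1/5$ and $\delta=1/10$, and predict a pair when its estimate is at least $3\theta/4$.

The easy defense queries $L\times V$, with $L$ as in Proposition~\ref{prop:upper}, and uses the estimate $|L\cap N(u,v)|/p$. It is committed and costs $O(n^2/\theta)$. By the Chernoff bound it is $\eta$-robust, with $E_0$ empty. Together with Proposition~\ref{prop:commit}, this proves part~1. It also supplies the first term of each minimum.

For part~2, choose $\kappa\le1$ so small that $k_A\le\kappa\eta\theta t$ implies $k_A\sigma\le\delta/2$. Since $k_A>\theta$, the hypothesis forces $\eta t>1$. Hence $b<\theta$ and $\eta\theta>1$. Trusting mode gives the upper bound, and Proposition~\ref{prop:near} gives the lower bound.

For the upper bound in part~3, use verified mode when $b\le\theta$. When $b>\theta$, we have $t=1$ and the minimum equals $n^2/\theta$. For the lower bound, replace $b$ by $\min\{b,\theta\}$, which does not change $t$. For a suitable $\kappa'$, Proposition~\ref{prop:far} applies with $b_1=b$ and $b_2=t+1\le b$. It gives $\Omega(\min\{n^2/\theta,\,n^2/(\eta\theta t)\})$. If $\eta\theta<1$, this is already $\Omega(n^2/\theta)$. Otherwise Proposition~\ref{prop:near} also applies, and the larger of the two bounds has the required order.
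\end{proof}

\subsection{Attackers without a Budget}

We now drop both budgets. The case $b_2=1$ of Proposition~\ref{prop:far} shows that some condition on the attack is needed to beat the easy defense. Our condition concerns only the two endpoints of the target.

\begin{definition}
Fix integers $f\ge1$ and $h\ge0$. For a link $uv$, put $C_0=N(u,v)$ and
\[
C_{i+1}=C_i\cup\{a\in N(u):|N(a)\cap C_i|\ge f\}.
\]
The set $C_h$ is the \emph{circle} of $u$ around $uv$. The node $u$ keeps a \emph{foothold} if $|N_H(u)\cap C_h|\ge f$.
\end{definition}

The circle starts with the mutual friends of $u$ and $v$. It repeatedly absorbs friends of $u$ who know at least $f$ of its members. A foothold implies $c(u,v)\ge f$, since otherwise the circle never grows.

\begin{theorem}\label{thm:circle}
Fix $\eps,\delta\in(0,1)$. Let $0<\eta<1$ and $\ell=\ln(h+2)$. There is a choice of $P$ and $L$ for which verified mode has cost
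\[
O\left(\frac{\ell^2(n^2+n\dd^2)}{\eta f^2}\right)
\]
and has the following property. Every $G\in\cG$ has a set $E_0$ of at most $\eta|E|$ links such that, for every $S_A\subseteq E$:
\begin{enumerate}
\item each pair satisfies $\hat c(u,v)\le c(u,v)+\eps\max\{c(u,v),f\}$ with probability at least $1-\delta$;
\item each link $uv\notin E_0$ whose endpoints both keep footholds satisfies $\hat c(u,v)\ge(1-\eps)c(u,v)$ with probability at least $1-\delta$.
\end{enumerate}
If $|S_A|$ is at most a sufficiently small constant times $\eta f^2/\ell^2$, trusting mode gives the same guarantee without the $n^2$ term in the cost.
\end{theorem}
\begin{proof}
Independently sample $L$ and $R$ at the rates
\begin{align*}
p&=\min\{1,\ 3\ln(8(h+1)/\delta)/(\eps^2f)\},\\
r&=\min\{1,\ 8p/(\eta\delta)\}.
\end{align*}
Let $P=L\times(L\cup R)$. We may take $\sigma=p^2+2pr=O(\ell^2/(\eta f^2))$. Lemma~\ref{lem:basic} and the Chernoff bound give the costs and the first claim.

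\emph{The exceptional links.} Fix $u$. For $w\in N(u)$, put $L_w=L\cap N(u,w)$. Take the finest partition of $L\cap N(u)$ in which each set $L_w$ with $w\in R\cap N(u)$ lies within one part. Two landmarks in the same part are joined, inside $N(u)$, by a path of the verified skeleton that alternates between landmarks and connectors. Call $v\in N(u)$ \emph{split at $u$} if $L_v$ meets more than one part.

To count the split nodes, condition on $L$ and build the partition from singletons. Process the nodes $w\in N(u)$ in a fixed order. Call $w$ \emph{active} if, at its turn, $L_w$ meets more than one current part. Only then reveal whether $w\in R$, and if so merge those parts. Each active node causes a merger with conditional probability $r$, and there are at most $|L\cap N(u)|$ mergers. The expected number of active nodes is therefore at most $|L\cap N(u)|/r$. Every split node was active. Writing $\beta(u,v)$ for the probability that $v$ is split at $u$, and averaging over $L$, we get
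\[
\sum_{v\in N(u)}\beta(u,v)\le\frac pr\,d(u).
\]
Let $E_0$ consist of the links with $\beta(u,v)+\beta(v,u)>\delta/4$. If $r<1$, summing over $u$ gives $|E_0|\le8p|E|/(r\delta)=\eta|E|$. If $r=1$, no node is split and $E_0$ is empty. This set does not depend on the attack.

\emph{Entering from the foothold.} Suppose that $u$ keeps a foothold. The \emph{level} of $a\in C_h$ is the least $i$ with $a\in C_i$. Scan $N_H(u)\cap C_h$ in nonincreasing order of level, revealing membership in $L$, and stop at the first landmark $a_0$. If $a_j$ has level $i>0$, scan $N(a_j)\cap C_{i-1}$ in the same way to find $a_{j+1}$.

When $a_j$ is found, every node revealed so far has level at least that of $a_j$. The next scan therefore ranges over at least $f$ nodes, none of which has been revealed. Each scan fails with conditional probability at most $(1-p)^f\le\delta/(8(h+1))$. The levels of the $a_j$ decrease strictly, so there are at most $h+1$ scans. Except with probability at most $\delta/8$, we obtain a path of landmarks inside $N(u)$ from $N_H(u)$ to $N(u,v)$. This is a skeleton path, so $X_u$ meets $L\cap N(u,v)$. If $v$ is not split at $u$, then $X_u$ contains all of $L\cap N(u,v)$.

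\emph{Estimating the score.} Let $uv\notin E_0$, and apply this argument at both endpoints. Except with probability at most $\delta/4+2(\delta/8)$, we have $\hat c(u,v)=|L\cap N(u,v)|/p$. Since $c(u,v)\ge f$, the right side is below $(1-\eps)c(u,v)$ with probability at most $\delta/8$. The total failure probability is at most $5\delta/8$. Trusting mode adds at most $\sigma|S_A|$, which is at most $\delta/4$ under the stated condition.
\end{proof}

For constant $h$, the cheaper of this defense and the easy one is optimal. More precisely, let $\theta=2f$ and $b=f+1$, so that $t=f$. Assume \eqref{eq:range}, $\eps\le1/5$ and $\delta\le1/10$. Every switch attack in Propositions~\ref{prop:far} and~\ref{prop:near} then leaves both endpoints of each target at least $f$ links to their common neighbors. Lemma~\ref{lem:switch} uses only these attacks and the empty one, and only the predictions on targets. Thresholding at $3\theta/4$ thus shows that any algorithm with the two guarantees of Theorem~\ref{thm:circle} costs
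\[
\Omega\left(\min\left\{\frac{n^2}{f},\ \frac{n^2+n\dd^2}{\eta f^2}\right\}\right).
\]

The attacker analyzed in~\cite{source} deletes $c(u,v)$ links besides the target and has no per-node budget. If both circles have more than $c(u,v)+f$ members, every such attack leaves both footholds. For instance, consider a community that forms a random graph of density $1/2$ on $\nu$ nodes. For large $\nu$, with high probability, every two of its nodes have about $\nu/4$ common neighbors and every three have about $\nu/8$. With $f=\lfloor\nu/10\rfloor$ and $h=1$, each circle is an entire neighborhood, of size about $\nu/2$. Theorem~\ref{thm:circle} then applies even if all the deletions are made at one endpoint.

\subsection{Other Similarity Metrics}\label{sec:metrics}

The other metrics depend on degrees, which an attacker can change by deleting links that are not strong. When every link is strong, degrees can be recovered too, and no exceptional set is needed.

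We use the following form of spectral sparsification~\cite{ss}, which follows from the matrix Chernoff bound~\cite{tropp}. Suppose that every link of a connected graph has effective resistance at most $\omega$. Keep each link independently with probability $p\ge\min\{1,C\omega\eps^{-2}\ln n\}$, where $C$ is an absolute constant, and give each kept link weight $1/p$. Then, with probability at least $1-1/n$, the Laplacian quadratic form is preserved within a factor $1\pm\eps$.

\begin{theorem}\label{thm:all}
Fix $\eps\in(0,1/10]$. Suppose that $G\in\cG$ is connected, that all its links are strong, and that $b\le\theta$. For every $k_A$, an expected
\[
O\left(\frac{(n^2+n\dd^2)\log^2n}{\theta t}\right)
\]
reliable queries suffice to estimate all of the following simultaneously, with probability $1-O(1/n)$:
\begin{enumerate}
\item every degree, within a factor $1\pm\eps$;
\item every score $c(u,v)$, within $\pm\eps\max\{c(u,v),\theta\}$;
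\item the six normalized metrics, within a factor $1\pm O(\eps)$, on every pair with $c(u,v)\ge\theta$;
\item every Adamic--Adar and Resource Allocation score, within $\pm O(\eps)\,\phi^*\max\{c(u,v),\theta\}$, where $\phi^*$ is the largest weight in $N(u,v)$, or zero if that set is empty;
\item every commute time, within a factor $1\pm O(\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sample $Z$ at rate $z=\min\{1,4\ln n/t\}$. Independently sample $L$ at rate $p=\min\{1,C'\eps^{-2}\ln n/\theta\}$, for a large constant $C'$. Run verified mode with $P=Z\times L$. By Lemma~\ref{lem:basic}, with $\sigma=2pz$, the cost is within the stated bound.

By \eqref{eq:t} and a union bound, the following holds with probability at least $1-n^{-2}$. For every deleted link $ux$, in either orientation, $N_H(u)\cap N(u,x)$ contains a scout. If $x$ is a landmark, its link to this scout is in the skeleton, so $x\in X_u$. Hence $X_u\cap L=N(u)\cap L$ for all $u$.

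Estimate $d(u)$ by $|X_u\cap L|/p$. All degrees exceed $\theta$, so the Chernoff bound and a union bound give claims~1 and~2. Claim~3 follows by substitution. For Jaccard, the subtraction causes no loss because $d(u)+d(v)-c(u,v)\ge\max\{d(u),d(v)\}\ge c(u,v)$.

For claim~4, apply the Chernoff bound to $\sum_{w\in L\cap N(u,v)}\phi(w)/\phi^*$, whose mean is at most $p\,c(u,v)$. Computing the weights from the estimated degrees changes each of them by a factor $1\pm O(\eps)$.

For claim~5, query each pair with $\hat c(u,v)>0$ independently with probability $p$. There are at most $\sum_{x\in L}d(x)^2$ such pairs, so this adds at most $p^2n\dd^2$ expected queries. That is within the bound, since $t\le\theta$. By claim~2, these pairs include every link. The positive answers are therefore an independent sample of $E$ at rate $p$.

The endpoints of each link are joined by the link itself and by $\theta$ disjoint paths of length two. Its effective resistance is thus at most $2/(\theta+2)$, and the weighted sample is a spectral sparsifier of $G$. It determines all effective resistances within a factor $1\pm O(\eps)$. A commute time equals the effective resistance multiplied by $\sum_ud(u)$, which is estimated by claim~1.
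\end{proof}

\section{Conclusion}

We have determined the worst-case number of reliable queries needed to protect Common Neighbors link prediction, in terms of the network's size and degrees, the attacker's two budgets, and the fraction of links left unprotected. Queries fixed in advance do no better than discarding the unreliable data. Adaptive queries can reduce the dependence on $n$ from quadratic to linear, provided that the attack is small and does not cut an endpoint off from its circle.

The results have limits. Theorem~\ref{thm:main} leaves a constant-factor window in $k_A$, and it does not cover attackers too weak to erase a score of $\theta$. For the other eight local metrics, our guarantee requires every link to be strong. We have not optimized the constants or tested the algorithms on data. It remains open whether a defense can approach the best possible cost on each individual network.

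\end{document}
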